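# When are two small measurement errors interchangeable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delaigle (2008) showed that, when the error standard deviation $\sigma$ tends to zero as $n\to\infty$, kernel deconvolution is insensitive to the shape of the error distribution. We ask how far this extends to all of inference: for which $\sigma$ do two error laws give asymptotically equivalent experiments in the sense of Le Cam? We obtain necessary and sufficient conditions for circular data, target densities with $\alpha\ge2$ bounded derivatives, and standardized errors with an exponential moment. For densities bounded away from zero, and errors whose characteristic functions differ in modulus, the threshold depends on the errors only through the order of the first even cumulant that differs. Skewness plays no part. If the moduli agree then, under conditions on their decay and on the relative phase, equivalence persists far beyond the range of error-free rates. For a gamma error and its mirror image, it holds exactly when $\sigma^2$ is negligible compared with the deconvolution bandwidth. If the densities may vanish on an interval, skewness does matter. The threshold is then $n^{-1/\min(\alpha,r+1)}$, where $r$ is the order of the first differing moment rounded up to an even number, and no transformation of the data achieves a better threshold than leaving them unchanged.

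*Key words and phrases:* asymptotic equivalence, bispectrum, deconvolution, error misspecification, Le Cam distance, lower bounds.

## 1 Introduction

In the deconvolution problem, a density $f$ is to be recovered from independent observations

$$Y_i=X_i+\sigma Z_i,\qquad X_i\sim f,\quad \mathrm E Z_i=0,\quad \mathrm{Var}(Z_i)=1,\qquad i=1,\dots,n, \tag{1.1}$$

where $Z_i$ is independent of $X_i$. For fixed $\sigma$, the error law governs the rate of convergence (Fan (1991)), and using the wrong law can be disastrous (Meister (2004)).

Building on Fan (1992) and Carroll and Hall (2004), Delaigle (2008) studied (1.1) with $\sigma\to0$. Suppose that $f$ has $\alpha$ derivatives, and put

$$h=n^{-1/(2\alpha+1)}.$$

She showed that ordinary smooth and supersmooth errors both allow the error-free rate when $\sigma=O(h)$. She also showed that the kernel estimator stays consistent when the error law is replaced by another with the same low-order moments.

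These results concern particular estimators and one loss. Their strongest extension would say that a sample contaminated by $\sigma Z_0$ is as good as one contaminated by $\sigma Z_1$ for every purpose, where $Z_0$ and $Z_1$ now stand for two error laws. To state this, let $P^n_{j,f}$ be the law of the sample under $Z_j$. For a class $\mathcal G$ of densities, the Le Cam distance is

$$\Delta_n(\mathcal G)=\max_{j=0,1}\ \inf_K\ \sup_{f\in\mathcal G}\ \|KP^n_{j,f}-P^n_{1-j,f}\|_{\rm TV},$$

where $K$ runs over Markov kernels. The kernels may depend on $\sigma$ and on both error laws, but not on $f$. If $\Delta_n\to0$, any procedure designed for one error can be carried over to the other with asymptotically the same risk, for every bounded loss. A lower bound on $\Delta_n$ shows that this is impossible, even with full knowledge of both laws. We determine when $\Delta_n\to0$.

The closest earlier work that we know of is the following. Nussbaum (1996) proved that density estimation is equivalent to a white noise model when the densities are smooth and bounded away from zero. Ray and Schmidt-Hieber (2018) showed how that equivalence deteriorates for small densities. Liang (2025) constructed maps, based on the score of $Y$, which remove a small error from the distribution of one observation up to order $\sigma^4$ or $\sigma^6$. Axelrod et al. (2022) compared samples of different sizes, and showed that a relative change of order $d^{-1/2}$ is detectable in $d$-dimensional product models. The same scaling appears in one of our lower bounds. None of these papers gives a threshold for the equivalence of two error laws.

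In section 2 we treat densities bounded away from zero, first for errors whose characteristic functions differ in modulus, and then for errors that differ only in phase. In section 3 we allow the densities to vanish. Section 4 gives examples and section 5 concludes. The proofs are in the appendix.

## 2 Densities bounded away from zero

To separate the problem from questions about the tails of $f$, we record the observations (1.1) modulo $2\pi$. Densities and integrals on the circle are taken with respect to $dx/2\pi$. Fix an integer $\alpha\ge2$ and constants $C>0$ and $0<c<1$, and let

$$\mathcal F=\{\text{densities } f\in\mathcal C^\alpha:\ \|f^{(\alpha)}\|_\infty\le C\},\qquad \mathcal F^+=\{f\in\mathcal F: f\ge c\}.$$

Thus $\mathcal F$ is the periodic version of the class used by Delaigle (2008). Throughout, $n\to\infty$ and $0<\sigma=\sigma_n\to0$.

**Condition A.** The variables $Z_0$ and $Z_1$ have distinct laws, mean zero and variance one, and $\mathrm Ee^{a|Z_j|}<\infty$ for some $a>0$.

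Let $\phi_j$ be the characteristic function of $Z_j$, and let $m\ge3$ be the order of the first moment on which the two laws differ. The even cumulants determine $|\phi_j|$. So if $|\phi_0|\not\equiv|\phi_1|$, there is a smallest even $q\ge4$ for which the $q$th cumulants differ.

### 2.1 Errors that differ in modulus

**Theorem 2.1.** *Assume Condition A and $|\phi_0|\not\equiv|\phi_1|$, and put $s=\min(\alpha,q)$. Then*

$$\Delta_n(\mathcal F^+)\to0\quad\text{if and only if}\quad \sigma=o\big(h^{1+1/(2s)}\big).$$

The threshold is always smaller than $h$ by a power of $n$. Hence the range $\sigma=O(h)$, in which the two errors give the same rate, always contains noise levels at which they are not interchangeable.

On the other hand, the odd cumulants do not appear in the theorem. This is not because their effect on the data is negligible. For $f(x)=1+\lambda\cos x$, the Hellinger distance between the two laws of $Y_i$ is of order $\sigma^m$, so the raw samples can be told apart unless $n\sigma^{2m}\to0$. If $m=3$ and $\alpha\ge4$, the theorem gives equivalence well beyond that point.

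### 2.2 Errors that differ only in phase

Now suppose that $|\phi_0|\equiv|\phi_1|$. This happens, for example, when $Z_0$ is skewed and $Z_1=-Z_0$.

**Condition B.** We have $\phi_1=e^{i\vartheta}\phi_0$, where $\vartheta$ is real and odd, with bounded first and second derivatives. In addition, one of the following holds.

(B1) $\liminf_{L\to\infty}L^{-1}\int_L^{2L}\vartheta'(t)^2\,dt>0$. In this case put $\kappa=1$.

(B2) $\vartheta'(t)=O(1/t)$ as $t\to\infty$, and $\alpha>m$. In this case put $\kappa=m$.

We call the errors ordinary smooth of order $\beta>0$ if $|\phi_0(t)|\asymp t^{-\beta}$ as $t\to\infty$, and supersmooth of order $\beta>0$ if $-\log|\phi_0(t)|\asymp t^\beta$.

**Theorem 2.2.** *Assume Conditions A and B.*

*(i) If the errors are ordinary smooth of order $\beta$, then $\Delta_n(\mathcal F^+)\to0$ if and only if*
$$n\,\sigma^{2\kappa(2\alpha+2\beta+1)-2\beta}\to0.$$

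*(ii) If the errors are supersmooth of order $\beta$, then $\Delta_n(\mathcal F^+)\to0$ if and only if*
$$\sigma^{2\kappa-1}(\log n)^{1/\beta}\to0.$$

For $\sigma\gg h$, the bandwidths in Theorems 2.1 and 2.2 of Delaigle (2008) are, respectively,

$$b\asymp(\sigma^{2\beta}/n)^{1/(2\alpha+2\beta+1)}\qquad\text{and}\qquad b\asymp\sigma\{\log(\sigma/h)\}^{-1/\beta}.$$

In both cases our condition says that $\sigma^{2\kappa}=o(b)$. The two experiments therefore remain equivalent deep inside the range where the error slows down estimation.

**The transformation.** In Nussbaum's white noise model, one observes the square root of the density of $Y$. Rotating the phases of the Fourier coefficients leaves white noise unchanged, and almost converts one error into the other. The conversion is not exact because the rotation does not commute with the square root. We estimate the defect from one half of the sample and remove it from the other half. Under (B1), what remains has size $\sigma$ in each of about $1/b$ coordinates, which explains the condition $\sigma^2/b\to0$. The lower bound shows that no other kernel has a better threshold.

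## 3 Densities that may vanish

Let $r\ge4$ be the smallest even integer with $r\ge m$.

**Theorem 3.1.** *Assume Condition A. Let $C$ be so large that some density $f_*\in\mathcal C^\alpha$ with $\|f_*^{(\alpha)}\|_\infty<C$ vanishes on an interval. Then the following are equivalent:*

*(i) $\Delta_n(\mathcal F)\to0$;*

*(ii) $\sup_{f\in\mathcal F}\|P^n_{0,f}-P^n_{1,f}\|_{\rm TV}\to0$;*

*(iii) $n\sigma^{\min(\alpha,r+1)}\to0$.*

The theorem covers all pairs satisfying Condition A, including those of section 2.2. By (ii), transforming the data no longer improves the threshold. Moreover, smoothness beyond $\alpha=r+1$ is of no help.

Two mechanisms are at work. If $\alpha\le r$, a density of height $\sigma^\alpha$ can oscillate by a constant factor over distances of order $\sigma$. The Fisher information then involves the bispectrum $\phi_j(t)^2\phi_j(-2t)$, which carries phase information, as in the work of Lii and Rosenblatt (1982) on linear processes. If $\alpha>r$, a single near-zero of order $r$ is enough to separate the experiments.

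## 4 Examples

Condition B is easy to check for sums of gamma and normal variables. Let

$$Z_0=\sum_i a_i(\Gamma_i-\beta_i)+\tau N,\qquad Z_1=-Z_0,$$

where the sum is finite, $a_i\neq0$, $\Gamma_i$ is gamma with shape $\beta_i$ and unit scale, $N$ is standard normal, and all are independent. Suppose that $Z_0$ is asymmetric with variance one. Then

$$\vartheta(t)=2\sum_i\beta_i\{a_it-\arctan(a_it)\},\qquad \vartheta'(t)=2\sum_i\beta_ia_i+O(t^{-2}).$$

So (B1) holds if $\sum\beta_ia_i\ne0$. Otherwise (B2) holds, provided that $\alpha>m$. The errors are ordinary smooth of order $\sum\beta_i$ if $\tau=0$, and supersmooth of order 2 if not.

The table shows the thresholds for $\alpha=6$, where $h=n^{-1/13}$. Equivalence holds exactly when $\sigma$ is of smaller order than the entry. The variables $E,E_1,E_2,E_3$ are independent standard exponentials.

| $Z_0$ | $Z_1$ | class $\mathcal F^+$ | class $\mathcal F$ |
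|---|---|---|---|
| normal | Laplace | $n^{-9/104}$ | $n^{-1/5}$ |
| normal | $E-1$ | $n^{-9/104}$ | $n^{-1/5}$ |
| $E-1$ | $-Z_0$ | $n^{-1/28}$ | $n^{-1/5}$ |
| $(E_1+E_2-2E_3)/\sqrt6$ | $-Z_0$ | $n^{-1/108}$ | $n^{-1/5}$ |
| $(N+E-1)/\sqrt2$ | $-Z_0$ | $(\log n)^{-1/2}$ | $n^{-1/5}$ |

## 5 Conclusion

The insensitivity of small-error deconvolution to the error law extends from kernel estimators to the whole experiment, but only up to a sharp threshold. For densities bounded away from zero, the modulus of the characteristic function sets the threshold, and the phase matters only when the moduli agree. For densities that may vanish, a difference in skewness costs as much as a difference in kurtosis.

Our results are for circular data, and they locate the thresholds without giving the exact order of $\Delta_n$. On $\mathcal F^+$, we have not determined the threshold for pairs of equal modulus that fall outside the assumptions of Theorem 2.2.

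## A Proofs of the main results

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$, $\sigma$ or $f$. We write $\|\cdot\|$ for the $L_2$ norm, $\widehat p(k)=\int e^{ikx}p(x)$ for Fourier coefficients, and $H^2(g,\tilde g)=\int(\sqrt g-\sqrt{\tilde g})^2$.

Under $Z_j$, the density of $Y$ is $M_jf(x)=\mathrm Ef(x-\sigma Z_j)$. The operator $M_j$ multiplies $\widehat f(k)$ by $\phi_j(\sigma k)$ and maps $\mathcal F^+$ into itself. By periodicity, all derivatives of order at most $\alpha$ are uniformly bounded on $\mathcal F$.

We use the theorem of Nussbaum (1996): for densities $g$ in a fixed Hölder ball of exponent greater than $1/2$, uniformly bounded away from zero, the Le Cam distance between a sample of size $n$ from $g$ and the observation

$$2\sqrt g+n^{-1/2}\dot W \tag{A.1}$$

tends to zero. Here $\dot W$ is standard white noise. The theorem applies to $g\in\mathcal F^+$.

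### A.1 Three lemmas on the Le Cam distance

**Lemma A.1.** *Let $f$ and $p$, depending on $n$, satisfy $|p|\lesssim f$ and $f+\epsilon p\in\mathcal G$ for $0\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is fixed. Suppose that, along a subsequence,*
$$J_j:=\int\frac{(M_jp)^2}{M_jf}=a_n\{\gamma_j+o(1)\},\qquad \gamma_0\ne\gamma_1,\qquad na_n\gtrsim1.$$
*Then $\Delta_n(\mathcal G)\not\to0$.*

*Proof.* Take $\epsilon=\eta(na_n)^{-1/2}$ with $\eta$ small and fixed. Since $|M_jp|\lesssim M_jf$,
$$nH^2\big(M_jf,M_j(f+\epsilon p)\big)=\tfrac14\eta^2\{\gamma_j+O(\eta)+o(1)\}.$$
The squared Hellinger distance between $n$-fold products is $2-2(1-H^2/2)^n$. Hence the distances between $P^n_{j,f}$ and $P^n_{j,f+\epsilon p}$, for $j=0$ and $j=1$, stay apart. But Hellinger distance is contracted by kernels and is uniformly continuous in total variation, so $\Delta_n\to0$ would force their difference to zero. □

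For an odd real function $\vartheta$, let $U$ multiply the $k$th Fourier coefficient by $u_k=e^{i\vartheta(\sigma k)}$. This is an orthogonal operator on real $L_2$. Define
$$\mathcal N(f)=\sqrt{M_1f}-U\sqrt{M_0f}.$$
The use of two half-samples in the next proof follows Nussbaum (1996).

**Lemma A.2.** *Suppose that, for some weights $w_k=w_{-k}\ge0$ and all $f,\tilde f\in\mathcal F^+$,*
$$\|\mathcal N(f)-\mathcal N(\tilde f)\|\lesssim\|f-\tilde f\|_w,\qquad\text{where } \|e\|_w^2=\sum_kw_k^2|\widehat e(k)|^2. \tag{A.2}$$
*Then, for any $T=T_n\ge1$ and with $0/0=0$,*
$$\Delta_n(\mathcal F^+)^2\lesssim o(1)+R_n,\qquad R_n=\sum_{|k|\le T}\frac{w_k^2}{\min_j|\phi_j(\sigma k)|^2}+n\sup_{|k|>T}\frac{w_k^2}{|k|^{2\alpha}}.$$

*Proof.* Given about $n/2$ observations from either $M_jf$, estimate $\widehat f(k)$ by the empirical coefficient divided by $\phi_j(\sigma k)$ if $|k|\le T$ and $w_k\neq0$, and by zero otherwise. Let $\tilde f$ be a point of a countable dense subset of $\mathcal F^+$ that is nearest to this estimate in $\|\cdot\|_w$, up to $1/n$. The bias–variance decomposition and the triangle inequality give $n\mathrm E\|\tilde f-f\|_w^2\lesssim R_n+o(1)$.

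Split a sample from $M_0f$ into two halves, and compute $\tilde f$ from the second. Convert the first, of size $n_1$, to the form (A.1). Apply $U$ and add $2\mathcal N(\tilde f)$. Up to $o(1)$ in total variation, the result is
$$2\sqrt{M_1f}+2\{\mathcal N(\tilde f)-\mathcal N(f)\}+n_1^{-1/2}U\dot W,$$
and $U\dot W$ is again white noise. Given the second half, dropping the middle term costs at most $\sqrt n\,\|\mathcal N(\tilde f)-\mathcal N(f)\|$ in total variation.

Now convert back to a sample. Up to an error $O(R_n^{1/2})+o(1)$, we hold independent half-samples from $M_1f$ and $M_0f$. Repeat the operation on the second half, computing $\tilde f$ from the new first half. This produces a full sample from $M_1f$ with an error of the same order. The opposite direction is the same, since $\sqrt{M_0f}=U^{-1}\{\sqrt{M_1f}-\mathcal N(f)\}$. □

For the next lemma, let $f_0=1+\lambda\cos x$ with a fixed $0\le\lambda\le\min(C,1-c)/2$. Let $V_T$ be the space of real trigonometric polynomials with frequencies $T<|k|\le2T$. On $V_T$ define the information forms
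$$Q_j(p)=\int\frac{(M_jM_0^{-1}p)^2}{M_jf_0},\qquad j=0,1.$$
The proof compares the laws of the information density, a device from channel coding (Verdú and Han (1994)).

**Lemma A.3.** *Suppose that, along a subsequence, $T\to\infty$ and*

*(a) $n|\phi_0(\sigma k)|^2\gtrsim T^{2\alpha+1}$ and $|\phi_1(\sigma k)|\lesssim|\phi_0(\sigma k)|$ for $T<k\le2T$;*

*(b) on a subspace $V\subset V_T$ of dimension $d\gtrsim T$, the form $Q_0-Q_1$ has constant sign and $|Q_0(p)-Q_1(p)|\gtrsim T^{-1/2}\|p\|^2$.*

*Then $\Delta_n(\mathcal F^+)\not\to0$.*

*Proof.* **The prior.** Let $\gamma$ be the standard Gaussian measure on $V$. By (a), the linear functionals $L_x(p)=n^{-1/2}(M_0^{-1}p)^{(\alpha)}(x)$ have norm $\lesssim1$. Let $\mathcal K$ be the set of $p\in V$ with $|L_x(p)|\le1$ at $\lceil4\pi T\rceil$ equally spaced points $x$.

By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $-\log\gamma(\mathcal K)\lesssim d$. By Bernstein's inequality for trigonometric polynomials, $\sup_x|L_x(p)|\le2$ on $\mathcal K$. So, for a small fixed $\epsilon$,
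$$f_p=f_0+\epsilon n^{-1/2}M_0^{-1}p\in\mathcal F^+\qquad\text{for all }p\in\mathcal K.$$

Let $\Pi$ be $\gamma$ conditioned on $\mathcal K$. A standard Gaussian measure conditioned on a convex set satisfies $\mathrm{Var}\,\psi\le\mathrm E\|\nabla\psi\|^2$ (Brascamp and Lieb (1976)). Since $\Pi$ is symmetric, it follows that $\mathrm E_\Pi\|p\|^2\le d$.

**Linearization.** Pass to (A.1), and replace $2\sqrt{M_jf_p}$ by its linearization in $p$. Since $\|v\|_\infty\lesssim T^{1/2}\|v\|$ on $V_T$, the cost in total variation is $\lesssim n^{-1/2}T^{1/2}\|p\|^2$. Its mean under $\Pi$ is $\lesssim(T^3/n)^{1/2}$, which tends to zero because $n\gtrsim T^5$ by (a). By sufficiency, the linearized experiments amount to observing
$$y=G^{1/2}p+\xi,\qquad \xi\sim N(0,\mathrm{Id}),\qquad G=G_j:=\epsilon^2Q_j|_V.$$
The matrices $G_j$ have bounded norm. Let $\iota_G(p,y)$ be the logarithm of the posterior density with respect to $\Pi$, and let $I(G)=\mathrm E\,\iota_G$ be the mutual information.

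**The variance of $\iota_G$.** Let $\bar p$ be the posterior mean, and regard $\iota_G$ as a function of $(p,\xi)$. Then
$$\nabla_\xi\iota_G=G^{1/2}(p-\bar p),\qquad \nabla_p\iota_G=G(p-\bar p)+G^{1/2}\xi.$$
The variance inequality above, applied to the law of $(p,\xi)$, gives $\mathrm{Var}\,\iota_G\lesssim d$.

**The means differ by order $\sqrt d$.** By (b), after relabelling if necessary, $G_0\ge G_1+\tau\,\mathrm{Id}$ with $\tau\asymp d^{-1/2}$. The function $I$ is monotone in $G$. The identity of Guo, Shamai and Verdú (2005), applied conditionally on the observation with matrix $G_1$, gives
$$\frac{d}{dt}I(G_1+t\,\mathrm{Id})=\tfrac12\mathrm E\|p-\bar p_t\|^2,$$
where $\bar p_t$ is the posterior mean for the matrix $G_1+t\,\mathrm{Id}$.

The differential entropy of $\Pi$ is at least $\log\gamma(\mathcal K)$, and $I(G)\le\frac12\mathrm E\|G^{1/2}p\|^2\lesssim d$. So, for $0\le t\le\tau$, the conditional entropy of $p$ given $y$ is at least $-O(d)$. It is also at most $\frac d2\log(2\pi e\,\mathrm E\|p-\bar p_t\|^2/d)$. Therefore $\mathrm E\|p-\bar p_t\|^2\gtrsim d$, and
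$$I(G_0)-I(G_1)\gtrsim\tau d\asymp\sqrt d. \tag{A.3}$$

**Conclusion.** For real $R$, consider the supremum of
$$\mathrm E\Big\{\psi(p,y)-e^R\int\psi(p',y)\,d\Pi(p')\Big\}$$
over measurable $0\le\psi\le1$ with $\int\psi(p',y)\,d\Pi(p')\le e^{-R}$ for all $y$. It is attained at $\psi=1\{\iota_G>R\}$. Its value is
$$\mathrm E(1-e^{R-\iota_G})_+=P(\iota_G-E>R),$$
where $E$ is an independent standard exponential variable. The expression in braces lies in $[-1,1]$, and the constraints are preserved when $\psi$ is composed with a kernel acting on $y$.

Consequently, if $\Delta_n\to0$, the distribution functions of $S_j=\iota_{G_j}-E$ differ uniformly by $o(1)$. Both variances are $O(d)$, so Chebyshev's inequality first gives $|\mathrm ES_0-\mathrm ES_1|\lesssim\sqrt d$. Now integrate the difference of the distribution functions, using Chebyshev's inequality at distances greater than $L\sqrt d$ from $\mathrm ES_0$. For every large fixed $L$, this gives
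$$|\mathrm ES_0-\mathrm ES_1|\lesssim\sqrt d\,\{L\cdot o(1)+L^{-1}\},$$
which contradicts (A.3). □

### A.2 Densities bounded away from zero

We first prepare the verification of (A.2). For $f,\tilde f\in\mathcal F^+$, put
$$e=f-\tilde f,\qquad a_j=\Big(\sqrt{M_jf}+\sqrt{M_j\tilde f}\Big)^{-1}.$$
Then $\mathcal N(f)-\mathcal N(\tilde f)=a_1M_1e-U(a_0M_0e)$, that is,
$$\mathcal N(f)-\mathcal N(\tilde f)=a_1(M_1-UM_0)e+(a_1-a_0)UM_0e+(a_0U-Ua_0)M_0e. \tag{A.4}$$
The functions $a_j$ and their first $\alpha$ derivatives are uniformly bounded. By the Cauchy–Schwarz inequality and Taylor's formula, respectively,
$$\sum_l|l|^{\alpha-1}|\widehat a_0(l)|\lesssim1,\qquad \|a_1-a_0\|_\infty\lesssim\sigma^{\min(\alpha,m)}. \tag{A.5}$$
Expanding $a_0$ in its Fourier series gives
$$\|(a_0U-Ua_0)p\|\le\sum_l|\widehat a_0(l)|\Big\{\sum_k|u_{k+l}-u_k|^2|\widehat p(k)|^2\Big\}^{1/2}. \tag{A.6}$$

**Proof of Theorem 2.1.** *Sufficiency.* Choose $t_0>0$ with $|\phi_0|,|\phi_1|\ge1/2$ on $[-t_0,t_0]$. On this interval, let $\vartheta$ be the continuous argument of $\phi_1/\phi_0$ with $\vartheta(0)=0$. Extend it continuously by constants. Then $\vartheta$ is odd and Lipschitz, so $|u_{k+l}-u_k|\lesssim\sigma|l|$.

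On $[-t_0,t_0]$ we have $|\phi_1-e^{i\vartheta}\phi_0|=\big||\phi_1|-|\phi_0|\big|\lesssim|t|^q$. Hence $|\phi_1-e^{i\vartheta}\phi_0|\lesssim|t|^s$ on the whole line. By (A.4)–(A.6), condition (A.2) holds with $w_k=(\sigma|k|)^s+\sigma$. Take $T=1/h$, so that $\sigma T\to0$. Lemma A.2 gives
$$\Delta_n(\mathcal F^+)^2\lesssim o(1)+h^{-1}\{(\sigma/h)^{2s}+\sigma^2\}\to0.$$

*Necessity.* Pass to a subsequence with $\sigma\gtrsim h^{1+1/(2s)}$.

If $q\le\alpha$, take $f_0=1$ and $T=\sigma^{-2q/(2q+1)}$. Then $T\lesssim1/h$, $\sigma T\to0$ and $(\sigma T)^q=T^{-1/2}$. The form $Q_0-Q_1$ is diagonal, with entries $1-|\phi_1(\sigma k)/\phi_0(\sigma k)|^2$. These have constant sign and are of order $(\sigma T)^q$. Lemma A.3 applies with $V=V_T$.

If $q>\alpha$, then $n\sigma^{2\alpha}\gtrsim1$. Choose $t>0$ with $|\phi_0(t)|\ne|\phi_1(t)|$. Lemma A.1 applies with $f=1$, $p=\sigma^\alpha\cos(\lfloor t/\sigma\rfloor x)$, $a_n=\sigma^{2\alpha}$ and $\gamma_j=|\phi_j(t)|^2/2$. □

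**Proof of Theorem 2.2.** In both directions we take $T=\eta\sigma^{-2\kappa}$ with $\eta>0$ fixed, so that $\sigma T\to\infty$. In the ordinary smooth case,
$$nT^{-2\alpha-1}(\sigma T)^{-2\beta}=\eta^{-2\alpha-2\beta-1}\,n\sigma^{2\kappa(2\alpha+2\beta+1)-2\beta}. \tag{A.7}$$

*Sufficiency.* Here $M_1=UM_0$, so the first term in (A.4) vanishes. Put $\omega_k=\sigma^\kappa+\sigma/(1+\sigma|k|)$. Then
$$|u_{k+l}-u_k|\lesssim|l|^\kappa\omega_k.$$
Under (B1), this holds because $\vartheta$ is Lipschitz. Under (B2), the left side is $\lesssim\sigma|l|/(1+\sigma|k|)$ if $\sigma|l|\le1$, and at most $2(\sigma|l|)^m$ otherwise.

Since $\kappa\le\alpha-1$, (A.4)–(A.6) give (A.2) with $w_k=\omega_k|\phi_0(\sigma k)|$. For large $n$ we have $\omega_k\le2\sigma^\kappa$ when $|k|>T$. Thus, with constants free of $\eta$,
$$R_n\lesssim\eta+\sigma+\eta\,nT^{-2\alpha-1}\sup_{t\ge\sigma T}|\phi_0(t)|^2.$$
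The last term tends to zero. In case (i) this follows from (A.7), and in case (ii) from $\sigma T/(\log n)^{1/\beta}\to\infty$. Apply Lemma A.2, and let $\eta\downarrow0$.

*Necessity.* Pass to a subsequence on which the quantity in the theorem is bounded below. In case (i), assumption (a) of Lemma A.3 follows from (A.7). In case (ii), $\sigma T\lesssim\eta(\log n)^{1/\beta}$, and $T$ is at most a power of $\log n$. For small $\eta$ we then have $|\phi_0|^2\ge n^{-1/2}$ on $[\sigma T,2\sigma T]$, so (a) holds again.

To check (b), take $\lambda>0$ and put $A=1/M_0f_0$. Then $\sum_l|l||\widehat A(l)|\lesssim1$. Also $|\widehat A(1)|\gtrsim1$, because $A\to1/(1+\lambda\cos x)$ uniformly. For this choice of $f_0$, the density $M_1f_0$ is the translate of $M_0f_0$ by $\vartheta(\sigma)$. So, in the basis $e^{-ikx}$, $T<|k|\le2T$, the form $Q_0-Q_1$ has the Hermitian matrix
$$D_{k+l,k}=\widehat A(l)\Big[1-\exp\big(i\{\vartheta(\sigma k)+l\vartheta(\sigma)-\vartheta(\sigma k+\sigma l)\}\big)\Big].$$
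Note that $|\vartheta(\sigma)|\asymp\sigma^m$.

Under (B1), the square bracket is $O(\sigma|l|)$. For $l=1$ its modulus is $\sigma|\vartheta'(\sigma k)|+O(\sigma^2)$. Since $\vartheta'^2$ is Lipschitz, comparison with the integral in (B1) gives $\sum_{T<k\le2T-1}\vartheta'(\sigma k)^2\gtrsim T$.

Under (B2), the bracket is $O\{|l|(\sigma^m+1/T)\}$. This follows from the bound on $\vartheta'$ if $k$ and $k+l$ have the same sign, and from $|l|\ge2T$ if not. For $l=1$ its modulus is $\asymp\sigma^m$, because $1/T=o(\sigma^m)$.

In both cases,
$$\|D\|_{\rm op}\lesssim\sigma^\kappa,\qquad \sum_{k,k'}|D_{k,k'}|^2\gtrsim T\sigma^{2\kappa}.$$
Since $D$ has $O(T)$ eigenvalues, $\gtrsim T$ of them have modulus $\gtrsim\sigma^\kappa\asymp T^{-1/2}$. At least half of these have the same sign. The corresponding eigenvectors of the real form $Q_0-Q_1$ span a subspace satisfying (b), and Lemma A.3 applies. □

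### A.3 Densities that may vanish

**Lemma A.4.** *Under Condition A, $\sup_{f\in\mathcal F}H^2(M_0f,M_1f)\lesssim\sigma^{\min(\alpha,r+1)}$.*

*Proof.* Regard $f$ as a periodic function on the line. Put $D=M_1f-M_0f$ and $G=M_0f+M_1f$. Then $|D|\le G$ and $H^2\le\int D^2/G$. The moments of $Z_0$ and $Z_1$ agree up to order $r-2$. If $\alpha\le r-1$, Taylor's formula gives $D^2/G\le|D|\lesssim\sigma^\alpha$, as required.

Now let $\alpha\ge r$, and put $u=f^{(r-1)}$. Define
$$\ell(x)=1\ \text{ if }\alpha=r,\qquad \ell(x)=\max\{\sigma,|u(x)|^{1/2},|u'(x)|\}\ \text{ if }\alpha>r.$$
In both cases $|u|\lesssim\ell^2$, and
$$\Big|f(x+z)-\sum_{j<r}f^{(j)}(x)\frac{z^j}{j!}\Big|\lesssim\ell(x)|z|^r+|z|^{r+1}. \tag{A.8}$$
It follows that
$$|D|\lesssim\sigma^{r-1}|u|+\sigma^r\ell. \tag{A.9}$$

**Step 1: a consequence of nonnegativity.** We need a higher-order form of the inequality of Glaeser (1963). Suppose that, at a point $x$, we have $0<\delta\le\ell$, $B\ge\delta^r\ell$ and $\delta^j|f^{(j)}|\lesssim B$ for $j\le r-2$. We claim that
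$$u^2\lesssim\ell B\delta^{2-r}. \tag{A.10}$$
For $\delta\le\rho\le\ell$, use $f(x\pm\rho)\ge0$ in (A.8), with the sign that makes the odd term of order $r-1$ nonpositive. This gives $|u|\lesssim B\delta^{2-r}/\rho+\ell\rho$. Put $\rho_*=(B\delta^{2-r}/\ell)^{1/2}\ge\delta$. If $\rho_*\le\ell$, take $\rho=\rho_*$. Otherwise $|u|\lesssim\ell^2\le\ell\rho_*$. Either way, (A.10) follows.

**Step 2: a pointwise bound.** The union of the supports of $Z_0$ and $Z_1$ has at least $r$ points, since otherwise their common moments of orders $0,\dots,r-2$ would force the laws to agree. Hence $\mathrm E|P(-Z_0)|+\mathrm E|P(-Z_1)|$ is a norm on polynomials $P$ of degree less than $r$. Applying this to the rescaled Taylor polynomial in (A.8) gives
$$\sigma^j|f^{(j)}|\lesssim G+\sigma^r\ell,\qquad j<r.$$
By (A.9), and (A.10) with $\delta=\sigma$, we get $D^2\lesssim\sigma^r\ell\,(G+\sigma^r\ell)$. Since also $D^2/G\le G$,
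$$D^2/G\lesssim\sigma^r\ell. \tag{A.11}$$
This settles the case $\alpha=r$.

**Step 3: localization.** Let $\alpha>r$. Since $|u''|\lesssim1$, there is a constant $0<c_1\le1/2$ such that, for $y$ in the interval $I_x$ with centre $x$ and radius $c_1\ell(x)$,
$$|u'(y)-u'(x)|\le\ell(x)/2,\qquad |u(y)-u(x)|\le\ell(x)^2/2.$$
In particular, $\ell(x)/2\le\ell(y)\le2\ell(x)$ there. Cover $[0,2\pi]$ by finitely many such intervals, with no point in more than two. Their total length is bounded, so it suffices to prove
$$\int_{I_x}D^2/G\lesssim\sigma^{r+1}\ell(x). \tag{A.12}$$
If $\ell(x)=\sigma$, this follows from (A.11). Otherwise, for $k=r-1$ or $k=r$, we have $|f^{(k)}|\asymp\ell^{r+1-k}$ throughout $I_x$. By Rolle's theorem, the functions $f,\dots,f^{(k-1)}$ together have at most $r^2$ zeros in $I_x$. Let $\delta=\delta(y)$ be the distance from $y\in I_x$ to the set formed by these zeros and the two endpoints.

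Fix $y$ with $\delta>0$, and let $I^{(j)}$ be the interval with centre $y$ and radius $2^{j-k}\delta$. We show, by downward induction on $j<k$, that $|f^{(j)}|$ varies by a bounded factor on $I^{(j)}$ and that $|f^{(j)}(y)|\gtrsim\delta|f^{(j+1)}(y)|$. Suppose that $|f^{(j+1)}|\asymp A>0$ on $I^{(j+1)}$, as is the case for $j+1=k$. Then $f^{(j)}$ is monotone there and has no interior zero. So $|f^{(j)}|\gtrsim A\delta$ on $I^{(j)}$, while its oscillation is $\lesssim A\delta$. This completes the induction.

Consequently $f(y)\gtrsim\delta^j|f^{(j)}(y)|$ for $j\le k$, and in particular $f(y)\gtrsim\delta^r\ell$. By (A.10), $u(y)^2\lesssim\ell f(y)\delta^{2-r}$. If $\delta\ge2^{r+1}\sigma$, then $f\gtrsim f(y)$ on $[y-2\sigma,y+2\sigma]$, so $G(y)\gtrsim f(y)$ by Chebyshev's inequality. For such $y$, (A.9) gives $D^2/G\lesssim\sigma^r\ell\,(\sigma/\delta)^{r-2}$. Since $r\ge4$, this and (A.11) yield
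$$D^2/G\lesssim\sigma^r\ell\,\min\{1,(\sigma/\delta)^2\}\quad\text{on }I_x.$$
Integrating gives (A.12). □

**Proof of Theorem 3.1.** The total variation distance between $n$-fold products is at most $\sqrt n\,H$. So (iii) implies (ii) by Lemma A.4, and (ii) clearly implies (i). It remains to apply Lemma A.1 along a subsequence with $n\sigma^{\min(\alpha,r+1)}\gtrsim1$.

Identify the circle with $[-\pi,\pi)$, and suppose without loss of generality that $f_*$ vanishes near 0. Let $0\le\chi\le1$ be smooth, equal to 1 near 0, and supported in the interior of a small interval on which $f_*=0$. For a positive function $F$ chosen below and a small fixed $\lambda>0$, put
$$f_1(x)=\lambda\sigma^{\min(\alpha,r)}\chi(x)F(x/\sigma),\qquad f=f_1+\Big(1-\int f_1\Big)f_*.$$
For a function $v$ on the line, write $v_j(y)=\mathrm Ev(y-Z_j)$.

*Case $\alpha\le r$.* Near zero, $\log(\phi_1/\phi_0)(t)\sim c_m(it)^m$ with $c_m\ne0$. Since $2+(-2)^m\ne0$, there is a $t>0$ with
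$$\phi_0(t)^2\phi_0(-2t)\ne\phi_1(t)^2\phi_1(-2t).$$
Let $v(y)=\cos ty$ and $F(y)=1+a\cos(2ty+\theta)$. Let $\gamma_j(a)$ be the mean of $v_j^2/F_j$ over a period. Then
$$\gamma_j'(0)=-\tfrac14\mathrm{Re}\{e^{i\theta}\phi_j(t)^2\phi_j(-2t)\}.$$
So we can fix $\theta$ and $|a|\le1/2$ with $\gamma_0(a)\ne\gamma_1(a)$. Take
$$p(x)=\lambda\sigma^{\alpha+1}t^{-1}\frac d{dx}\{\chi(x)^2\sin(tx/\sigma)\}.$$
Then $\int p=0$ and $|p|\lesssim f$. The $\alpha$th derivatives of $f_1$ and $p$ are $O(\lambda)$, so $f+\epsilon p\in\mathcal F$ for small $\epsilon$.

For each $x$, $M_jp(x)=\lambda\sigma^\alpha\{\chi(x)^2v_j(x/\sigma)+o(1)\}$. Where $\chi(x)>0$, we also have $M_jf(x)=\lambda\sigma^\alpha\{\chi(x)F_j(x/\sigma)+o(1)\}$. Moreover $(M_jp)^2/M_jf\lesssim|M_jp|\lesssim\sigma^\alpha$. Bounded convergence and averaging over periods give
$$J_j=\sigma^\alpha\Big\{\lambda\gamma_j(a)\int\chi^3+o(1)\Big\},$$
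and Lemma A.1 applies.

*Case $\alpha>r$.* Take $F(y)=1+y^r$. Then $F_0$ and $F_1$ are positive polynomials of degree $r$, and $\Lambda=F_1-F_0$ is a nonzero polynomial of degree $r-m\le1$. If $v$ has degree at most one, then $v_j=v$, and
$$\int_{\mathbb R}\frac{v^2}{F_0}-\int_{\mathbb R}\frac{v^2}{F_1}=\int_{\mathbb R}\frac{v^2\Lambda}{F_0F_1}.$$
The values of this expression at $v=1+\Lambda$ and $v=1-\Lambda$ differ by $4\int_{\mathbb R}\Lambda^2/(F_0F_1)>0$. Fix one of these two functions $v$ for which it is nonzero, and put
$$p_1(x)=\lambda\sigma^r\chi(x)v(x/\sigma),\qquad p=p_1-\Big(\int p_1\Big)f_*.$$
The polynomials $\sigma^rF(x/\sigma)$ and $\sigma^rv(x/\sigma)$ have bounded coefficients, and $|v|\lesssim F$. Hence $|p|\lesssim f$, and $f+\epsilon p\in\mathcal F$ for small $\epsilon$. Since $(\int p_1)^2\lesssim\sigma^{2r-2}=o(\sigma^{r+1})$, the second term of $p$ does not affect $J_j$ at order $\sigma^{r+1}$.

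Uniformly for $|y|\le L$, we have $\sigma^{-r}M_jf(\sigma y)\to\lambda F_j(y)$ and $\sigma^{-r}M_jp_1(\sigma y)\to\lambda v(y)$. By the Cauchy–Schwarz inequality, $(M_jp_1)^2/M_jf\le M_j(p_1^2/f_1)$. So the region $|x|>L\sigma$ contributes at most a constant times
$$\sigma^{r+1}\Big\{\int_{|y|>L/2}\frac{v^2}F\,dy+P(|Z_j|>L/2)\Big\}.$$
Letting $n\to\infty$ and then $L\to\infty$ gives
$$J_j=\sigma^{r+1}\Big\{\frac\lambda{2\pi}\int_{\mathbb R}\frac{v^2}{F_j}\,dy+o(1)\Big\},$$
and Lemma A.1 applies again. □
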